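# HOW FAR DEPENDENT ARMS CAN IMPROVE THE SQUARE-ROOT LAW IN GROUP SEQUENTIAL BANDIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62C10; secondary 62L05.

*Key words and phrases.* Bandit problems, clinical trial in stages, patient horizon, dependent arms, Bayes regret, mutual information.

## ABSTRACT

Suppose that $N$ patients with dichotomous responses are treated in $r$ stages. One arm has known success probability $\lambda$, and $k$ further arms have an arbitrary joint prior. For two arms and smooth priors, Cheng, Su and Berry found that the first of two stages has length of order $N^{1/2}$. They conjectured the order $N^{1/r}$ for $r$ stages and any number of arms. We study how far dependence among the arms can lower these orders.

Our lower bounds hold for every prior and almost every $\lambda$ at which the largest unknown success probability has positive density. For $k=r=2$, the optimal first stage and the Bayes regret exceed a constant times $(N/\log N)^{1/2}$ infinitely often. An explicit prior keeps both within this order for all $N$. The corresponding sharp regret exponent is $1/k$ for $k\ge3$ and $r=2$, and we find it for $r$ stages when $k\ge4r-1$. It equals $1/r$ only when $k=1$ or $k=r=2$. For each fixed $k\ge2$ it decreases exponentially in $r$. The examples do not have smooth joint densities.

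## 1. INTRODUCTION

Anscombe (1963) and Colton (1963) proposed choosing the size of a trial so as to maximize the expected number of successes among all $N$ patients who will receive one of its treatments. Cheng, Su and Berry, cited below as CSB, solved the two-stage problem asymptotically. When the prior density is Lipschitz and positive where the two arms tie, the first stage has order $N^{1/2}$. They conjectured the order $N^{1/r}$ for $r$ stages and any finite collection of known and unknown arms.

The arms in CSB may be dependent a priori, so responses on one arm may carry information about another. Under their smoothness condition, dependence affects only the constant. We ask how much it can save when that condition is removed.

Arm 0 has known success probability $\theta_0=\lambda$. The vector $\theta=(\theta_1,\dots,\theta_k)$ has an arbitrary prior $\pi$ on $[0,1]^k$ that does not depend on $\lambda$ or $N$. Put $M=\max_{1\le i\le k}\theta_i$. A design has at most $r\ge2$ stages, and the size and allocation of each may depend on responses from earlier stages. A patient on arm $i$ incurs regret $(M\vee\lambda)-\theta_i$. Let $R_r(N,\lambda)$ be the least expected total regret. In terms of the maximum worth $V_r$ of CSB,
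$$R_r=N[E(M\vee\lambda)-V_r].$$

Let $\Lambda$ be the set of $\lambda\in(0,1)$ at which the distribution function of $M$ has a finite positive derivative. This is the counterpart of the condition $\pi(\lambda)>0$ in CSB. For $\lambda\in\Lambda$, each $\Delta_i=E(M\vee\lambda)-E\theta_i$ is positive. The length $n^*$ of the first stage of any optimal design therefore satisfies
$$n^*\le R_r(N,\lambda)/\min_i\Delta_i. \tag{1.1}$$

A prior can be tailored to one value of $\lambda$. For instance, $\theta_2=(\lambda/2)\mathbf 1\{\theta_1>\lambda\}$ gives regret $O(\log N)$ at that value. Our lower bounds are therefore stated for Lebesgue almost every $\lambda\in\Lambda$. Define $\kappa(k,r)$ to be the largest number such that, for every prior,
$$\limsup_{N\to\infty}\frac{\log R_r(N,\lambda)}{\log N}\ge\kappa(k,r)\quad\text{for almost every }\lambda\in\Lambda.$$
Thus $\kappa$ is the best exponent that a single prior can sustain over all large horizons.

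For the examples, fix $a\in(0,1)$ and any bounded density $f$ on $[0,1]$. Call $\pi$ an *extension* of $f$ if $\theta_1$ has density $f$ and $\theta_2,\dots,\theta_k\le a$. For $\lambda\ge a$, this is the problem of Section 2 of CSB with extra arms that are never better than the standard. Taking $f$ uniform gives $(a,1)\subset\Lambda$, so extensions yield upper bounds on $\kappa$.

Earlier work on trials in stages includes Berry and Pearson (1985), who considered a dependent two-point prior, and Hardwick and Stout (2002), who computed optimal few-stage designs. Stallard et al. (2017) carried the square-root law to exponential families. Komiyama et al. (2021) obtained the order $1/n$ for the Bayes loss of selecting among several arms, under regularity conditions on the prior. Perchet et al. (2016) and Gao et al. (2019) proved worst-case regret bounds for designs in stages. Lemma 3.1 below adapts their stage-by-stage indistinguishability argument to a fixed prior.

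Our examples borrow from analog coding. Rearranging binary digits goes back to Shannon (1949). Taherzadeh and Khandani (2008) interleaved digits and inserted separating zeros to send a real number over $m$ Gaussian channels, with squared error $\sigma^{2m-o(1)}$ at noise level $\sigma\to0$. We use both devices, and the prior in Theorem 3.3(i) is a variant of their code. In a trial, however, one coordinate must be the unknown number itself, and the cost of observing it depends on its distance from $\lambda$. These two features lead to different rates.

The paper is arranged as follows. Section 2 treats two stages. For $k=2$ the best sustainable order is exactly
$$(N/\log N)^{1/2},$$
and for $k\ge3$ it is at least $N^{1/k}$. Section 3 treats $r$ stages in terms of the exponents $\alpha$ and $\beta$ defined by
$$\frac1\alpha=1+k\sum_{i=0}^{r-2}\Big(\frac{k+1}2\Big)^i,\qquad \frac1\beta=1+(k-1)\sum_{i=0}^{r-2}\Big(\frac{k-1}2\Big)^i. \tag{1.2}$$
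We show that $R_r\ge N^{\alpha-o(1)}$ for almost every $\lambda\in\Lambda$. We also show that $\kappa=\beta$ when $k\ge4r-1$, and when $r=2$ and $k\ge2$. Section 4 gives a prior on two unknown arms whose exponent is below $1/r$ for every $r\ge3$ and is exponentially small in $r$.

Throughout, $k$ and $r$ are fixed, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|$ is the maximum norm.

## 2. TWO STAGES

Let $n^*(N)$ be the length of the first stage of an optimal two-stage design, with ties broken in any way. Let $D_n$ consist of $n$ responses on each unknown arm, and put
$$L_n(\lambda)=E(M\vee\lambda)-E\max_{0\le i\le k}E(\theta_i\mid D_n).$$
This is continuous in $\lambda$ and decreases to zero in $n$.

Lemmas 2.1 and 2.2 show that short optimal trials force very accurate estimation of one success probability. Lemma 2.3 limits that accuracy.

**LEMMA 2.1.** *If $n^*(N)=o((N/\log N)^{1/2})$, then $L_n(\lambda)=o(1/(n\log n))$. If $k\ge3$ and $n^*(N)=o(N^{1/k})$, then $L_n(\lambda)=o(n^{1-k})$.*

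PROOF. Put $\rho(N)=R_2(N,\lambda)/N$, which tends to zero. Let $L$ be the expected regret per second-stage patient in the optimal design for $N$. Additional data cannot increase Bayes risk, so $L_{n^*(N)}\le L\le\min_i\Delta_i$. Hence
$$L_{n^*(N)}\le L\le\rho(N). \tag{2.1}$$

At horizon $N$, use the first stage that is optimal for $2N$. By (2.1) at horizon $2N$,
$$\rho(N)\le n^*(2N)/N+\rho(2N).$$
If $n^*(2N)>N$, this inequality is trivial. Iteration gives
$$\rho(N)\le2\sum_{j\ge1}\frac{n^*(2^jN)}{2^jN}.$$
The right side is $o((N\log N)^{-1/2})$ in the first case and $o(N^{1/k-1})$ in the second. Take $N=\lfloor n^2\log n\rfloor$ and $N=n^k$, respectively. Then $n^*(N)\le n$ for large $n$, and (2.1) gives the result. □

**LEMMA 2.2.** *Let $b_n>0$. Suppose that $L_n(\lambda)=o(b_n)$ on a subset of $\Lambda$ of positive measure. After relabeling the arms, there is a prior $\mu$ under which $\theta_1$ has a bounded density supported in a compact interval $J\subset(0,1)$, and*
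$$e_n:=E_\mu(\theta_1-\hat\theta_n)^2=o(b_n),\qquad\text{where }\hat\theta_n=E_\mu(\theta_1\mid D_n).$$

PROOF. By Egorov's theorem, $\sup_AL_n=o(b_n)$ for some Borel set $A\subset\Lambda$ of positive measure. By Lebesgue's density theorem, there are $\delta>0$ and a Borel set $A'\subset A$ of positive measure such that $|A\cap I|\ge|I|/2$ for every interval $I$ of length at most $\delta$ with an endpoint in $A'$.

Shrink $A'$ so that it lies in a compact interval $J\subset(0,1)$ of length at most $\delta$, and so that the law of $M$ restricted to $A'$ has a bounded positive density. After relabeling, $B=\{\theta_1=M\in A'\}$ has positive probability. Let $\mu=\pi(\cdot\mid B)$.

On $B$, choosing arm 0 costs $(\theta_1-\lambda)^+$, and choosing any other arm costs at least $(\lambda-\theta_1)^+$. Under $\mu$, the Bayes rule for these two losses compares $\hat\theta_n$ with $\lambda$. If $I_n\subset J$ is the open interval between $\theta_1$ and $\hat\theta_n$, it follows that
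$$L_n(\lambda)\ge\pi(B)\,E_\mu\big[|\theta_1-\lambda|\,\mathbf 1\{\lambda\in I_n\}\big].$$
Since $|A\cap I_n|\ge|I_n|/2$, we have $\int_{A\cap I_n}|\theta_1-\lambda|\,d\lambda\ge|I_n|^2/8$. Integrating over $A$ gives $\pi(B)e_n/8\le\sup_AL_n$. □

**LEMMA 2.3.** *If $\theta_1$ has a bounded density supported in a compact interval $J\subset(0,1)$, then for $n\ge1$,*
$$e_n\ge c\,n^{1-k}\exp\Big(-C\sum_{j<n}e_j\Big). \tag{2.2}$$

PROOF. We bound the mutual information $I(\theta;D_n)$ from both sides, using standard facts from Cover and Thomas (2006). Let $\xi_{ij}$ be the $j$th response on arm $i$. Reveal the responses in rounds, with arm 1 first in each round, and apply the chain rule.

The term for $\xi_{1,j+1}$ is the expected Kullback–Leibler distance from Bernoulli$(\theta_1)$ to Bernoulli$(\hat\theta_j)$. Since $\hat\theta_j\in J$, it is at most
$$E\frac{(\theta_1-\hat\theta_j)^2}{\hat\theta_j(1-\hat\theta_j)}\le Ce_j.$$

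For $i\ge2$, the term for $\xi_{ij}$ is
$$H(\xi_{ij}\mid\text{all earlier responses})-H(\xi_{ij}\mid\theta).$$
It can only increase if we condition on the earlier responses of arm $i$ alone. The terms for arm $i$ therefore sum to at most $I(\theta;\xi_{i1},\dots,\xi_{in})$. Comparison with the normalized maximum likelihood distribution (Shtarkov, 1987) and Stirling's formula bound this by
$$\log\sum_{s=0}^n\binom ns\Big(\frac sn\Big)^s\Big(1-\frac sn\Big)^{n-s}\le\tfrac12\log n+C.$$

In the other direction, the differential entropy of $\theta_1$ is bounded below because its density is bounded. Its conditional entropy given $D_n$ is at most $\frac12\log e_n+C$, because the normal law maximizes entropy for a given variance. Thus
$$-\tfrac12\log e_n-C\le I(\theta;D_n)\le\frac{k-1}2\log n+C\sum_{j<n}e_j+C,$$
which is (2.2). □

The bound for arm 1 is a discrete analogue of the relation between information and squared error in Guo, Shamai and Verdú (2005). It says that an arm whose success probability is already well estimated contributes little new information.

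**THEOREM 2.1.** *For every prior and almost every $\lambda\in\Lambda$,*
$$\limsup_{N\to\infty}\frac{n^*(N)}{(N/\log N)^{1/2}}>0\quad\text{if }k=2,\qquad \limsup_{N\to\infty}\frac{n^*(N)}{N^{1/k}}>0\quad\text{if }k\ge3.$$
*The same bounds hold for $R_2(N,\lambda)$.*

PROOF. Suppose the bound for $n^*$ fails on a subset of $\Lambda$ that is not null, and apply Lemmas 2.1 and 2.2.

If $k\ge3$, then $e_n=o(n^{1-k})$. So $\sum e_n<\infty$, and (2.2) gives $e_n\ge cn^{1-k}$, a contradiction.

If $k=2$, then $e_n=o(1/(n\log n))$. So $\sum_{j<n}e_j=o(\log\log n)$, and (2.2) gives $e_n\ge n^{-1}(\log n)^{-o(1)}$, again a contradiction.

The statement for $R_2$ follows from (1.1). □

We next show that the logarithm in Theorem 2.1 is needed. Write $x_i$ for the binary digits of $x$, and put $\langle x\rangle_p=\sum_{i>p}x_i2^{-i}$. We use two facts.

**(A)** If $y_p=y'_p=0$ and $|y-y'|<2^{-p}$, then the first $p$ digits of $y$ and $y'$ agree. Otherwise their leading parts would differ by at least $2^{1-p}$, while both tails lie in $[0,2^{-p}]$.

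**(B)** If $|x-x'|<2^{-p-1}$ and $|\langle x\rangle_p-\langle x'\rangle_p|\le2^{-p-1}$, then $x-x'=\langle x\rangle_p-\langle x'\rangle_p$. This holds because the two sides differ by a multiple of $2^{-p}$.

For a sequence of bits $v=(v_0,v_1,\dots)$, put $T_0=4$ and $T_{j+1}=2T_j+v_j$. Define $y=y(x,v)$ by the digits
$$y_{T_j+1}=v_j,\qquad y_i=x_{i+j}\quad(T_j+2<i<T_{j+1}),\qquad j\ge0,$$
with all other digits zero. Thus $y$ copies $x$ with a lead that grows by one digit at each $T_j$. A few digits of $x$ are skipped each time and must be learned from arm 1. Choosing $v$ at random spreads the cost of these omissions over many sample sizes.

For $t\ge10$, let $j\ge1$ satisfy $T_j\le t<T_{j+1}$, and put
$$\omega_t(v)=\begin{cases}4\cdot2^{-T_j-j},&t<T_j+j+4,\\ 3\cdot2^{-t-j},&t\ge T_j+j+4.\end{cases}$$
For $0\le t<10$, put $\omega_t=1$.

**LEMMA 2.4.** *Let $y=y(x,v)$ and $y'=y(x',v')$. If $|x-x'|<2^{-t}$ and $|y-y'|<2^{-t}$, then $|x-x'|\le\omega_t(v)$. If the $v_j$ are independent fair bits, then $E\omega_t^2\le C4^{-t}/(t+1)$.*

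PROOF. We may assume $t\ge10$. If $T_i=T'_i$ and $T_i+2\le t$, then (A) at place $T_i+2$ gives $v_i=v_i'$, and hence $T_{i+1}=T'_{i+1}$. So $T_i=T'_i$ for all $i\le j$. By (A) again, the first $T_j$ digits of $y$ and $y'$ agree.

Put $p=T_{j-1}+j+1$. We have shown that $x_i=x_i'$ for $p<i\le T_j+j-2$. Since $T_j-T_{j-1}\ge2^{j+1}\ge\max(4,j+2)$, both $t$ and $T_j+j-2$ are at least $p+1$. Fact (B) gives $|x-x'|\le4\cdot2^{-T_j-j}$.

Now suppose $t\ge T_j+j+4$, and put $p=T_j+j+2$ instead. In this case $T_{j+1}=T'_{j+1}$, and the first $T_j+2$ digits of $y$ and $y'$ agree. The numbers $\langle y\rangle_{T_j+2}$ and $2^j\langle x\rangle_p$ have the same digits through place $t$, and the same is true with primes. Therefore
$$2^j|\langle x\rangle_p-\langle x'\rangle_p|\le|y-y'|+2\cdot2^{-t}\le3\cdot2^{-t}.$$
Since $t\ge p+2$ and $j\ge1$, fact (B) gives $|x-x'|\le3\cdot2^{-t-j}$.

For the last assertion, note that $T_j$ is uniform on the integers in $[4\cdot2^j,5\cdot2^j)$. The index $j$ in the definition of $\omega_t$ thus satisfies $t/10<2^j\le t/4$ and has at most two possible values. Each contributes to $E\omega_t^2$ at most
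$$9\cdot4^{-t-j}+16\cdot2^{-j}\sum_{u>t-j-4}4^{-u-j}\le C2^{-j}4^{-t}\le C4^{-t}/t.\qquad\square$$

We shall use the following *nearest-point estimate*. Suppose $\theta$ lies in a known set $S$, and let $\bar\theta$ be the vector of sample means from $D_n$. Choose $\tilde\theta\in S$ with $\|\tilde\theta-\bar\theta\|\le\operatorname{dist}(\bar\theta,S)+n^{-1/2}$. Then $\|\tilde\theta-\theta\|\le2\|\bar\theta-\theta\|+n^{-1/2}$, so Hoeffding's inequality gives
$$P_\theta(\|\tilde\theta-\theta\|\ge u)\le Ce^{-cnu^2}. \tag{2.3}$$

**THEOREM 2.2.** *For $k=2$, every bounded density $f$ has an extension such that*
$$R_2(N,\lambda)\le C(N/\log N)^{1/2}\quad\text{for all }N\ge2\text{ and all }\lambda\in[a,1).$$
*Consequently $n^*(N)=O((N/\log N)^{1/2})$ for every $\lambda\in\Lambda\cap[a,1)$.*

PROOF. Let $X$ have density $f$, let $v$ consist of independent fair bits independent of $X$, and put $\theta=(X,a\,y(X,v))$. Let $S$ be the set of all points $(x,a\,y(x,v))$. Observe $D_n$. Then use arm 1 if $\tilde\theta_1>\lambda$, and arm 0 otherwise.

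Put $\tau=\lfloor\log_4n\rfloor$. Let $t$ be the largest integer in $[1,\tau]$ with $\|\tilde\theta-\theta\|<a2^{-t}$, or zero if there is none. By (2.3),
$$P(t=s\mid X,v)\le C\exp(-c4^{\tau-s}),\qquad0\le s\le\tau.$$
By Lemma 2.4, a second-stage patient has regret at most $|X-\lambda|\mathbf 1\{|X-\lambda|\le\omega_t(v)\}$. Since $X$ and $v$ are independent, its expectation is at most
$$C\sum_{s=0}^\tau\exp(-c4^{\tau-s})\,(\sup f)\,E\omega_s^2\le\frac{C4^{-\tau}}{\tau+1}\le\frac C{n\log n}.$$
Thus $R_2\le2n+CN/(n\log n)$. For large $N$, take $n=\lceil(N/\log N)^{1/2}\rceil$. The bound on $n^*$ follows from (1.1). □

## 3. ANY NUMBER OF ARMS, $r$ STAGES

Put $u_0=w_0=0$ and
$$u_j=k+\frac{k+1}2u_{j-1},\qquad w_j=k-1+\frac{k-1}2w_{j-1}.$$
Then (1.2) reads $1/\alpha=1+u_{r-1}$ and $1/\beta=1+w_{r-1}$. The next two lemmas bound the growth of the stages in terms of the number of parameter values that the data can distinguish.

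A *piece* of $\pi$ is a Borel set $B$ with $\pi(B)>0$ that has the following properties for some $\eta>0$:

- Under $\mu=\pi(\cdot\mid B)$, the variable $M$ has a density bounded by some $F\ge1$.
- Throughout $B$, we have $\eta\le M\le1-\eta$.
- Each unknown arm is either *leading*, with $\theta_i=M$ throughout $B$, or *trailing*, with $\theta_i\le M-\eta$ throughout $B$.

There are at most $k-1$ trailing arms. A Borel subset of a piece with positive probability is again a piece.

If $A\subset\Lambda$ is a Borel set of positive measure, then $\{M\in A\}$ contains a piece. To see this, shrink $A$ until the law of $M$ on it has a bounded positive density, and then split according to the set of leading arms and a rational value of $\eta$. The exceptional sets below are Borel because $R_r(N,\cdot)$ is continuous.

Fix a piece. For real $p,q\ge1$, form the grid with mesh $\varepsilon/\sqrt p$ in $M$ and mesh $\varepsilon/\sqrt q$ in $\arcsin\sqrt{\theta_i}$ for each trailing arm. A *$(p,q)$-box* is a nonempty intersection of $B$ with a cell of this grid.

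The Hellinger affinity of Bernoulli$(x)$ and Bernoulli$(x')$ is $\cos(\arcsin\sqrt x-\arcsin\sqrt{x'})$. Consider at most $p$ responses on each leading arm and at most $q$ on each trailing arm. Their laws at two points of one box have affinity at least $1-C\varepsilon^2$. Fix $\varepsilon=\varepsilon(k,r,\eta)$ so small that these laws are within $1/(12r)$ in total variation. Also fix
$$C_0>\max\{F,\ 12r/(\eta\pi(B))\}.$$

**LEMMA 3.1.** *Let $\theta\in B$, $\lambda=M(\theta)$ and $R\ge\max\{1,R_r(N,\lambda)\}$. Let $Q_0=B$, and for $1\le j<r$ let $Q_j$ be the $(p_j,q_j)$-box containing $\theta$. Suppose that for $0\le j<r$ there are $g_j,d_j>0$ such that*
$$\mu(Q_j\cap\{M\le\lambda-d_j\})\ge g_j,\qquad\mu(Q_j\cap\{M\ge\lambda+d_j\})\ge g_j, \tag{3.1}$$
$$p_{j+1}=\frac{C_0R}{g_jd_j},\qquad q_{j+1}=\frac{C_0R}{g_j}. \tag{3.2}$$
*Then $N\le2p_r+q_r$.*

PROOF. Generate an infinite list of responses for each arm, and run an optimal design on these lists. Let $G_j$ be the event that, for each $i\le j$, the first $i$ stages assign at most $p_i$ patients to leading arms, at most $p_i$ to arm 0, and at most $q_i$ to trailing arms. The event $G_0$ is certain.

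The event $G_j\setminus G_{j+1}$ is a union of three events, one for each limit that may be exceeded. Each is determined by the responses on arm 0, the first $p_j$ responses on each leading arm, and the first $q_j$ on each trailing arm. For $j=0$, no responses are involved.

Suppose one of these events has $P_\theta$-probability above $1/(6r)$. Then its probability is at least $1/(12r)$ at every point of $Q_j$. A leading arm costs at least $d_j$ per patient on the first set in (3.1). Arm 0 costs at least $d_j$ on the second set, and a trailing arm costs at least $\eta$ on both. The Bayes regret is therefore at least
$$\frac{\pi(B)g_j}{12r}\min\{p_{j+1}d_j,\ q_{j+1}\eta\}>R,$$
a contradiction. Hence $P_\theta(G_r)\ge1/2$. On $G_r$, at most $2p_r+q_r$ patients are treated. □

**LEMMA 3.2.** *Let $\sigma\in\{0,1\}$. Suppose that for $1\le p\le q^2$ the number of $(p,q)$-boxes is at most*
$$K(p,q)=Cp^{\sigma/2}q^{(k-1)/2}(\log2q)^C. \tag{3.3}$$
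*Then for $\mu$-almost every $\theta$, the regret $R_r(N,M(\theta))$ is at least $N^{\alpha-o(1)}$ if $\sigma=1$, and at least $N^{\beta-o(1)}$ if $\sigma=0$.*

PROOF. For an integer $\ell\ge1$, put $R=2^\ell$ and $K_0=1$. Recursively set
$$g_j=\frac1{\ell^2K_j},\qquad d_j=\frac{g_j}F,\qquad K_{j+1}=K(p_{j+1},q_{j+1}),$$
with $p_{j+1}$ and $q_{j+1}$ given by (3.2). Note that $q_{j+1}\le p_{j+1}\le q_{j+1}^2$. If $\sigma=1$, induction gives, as $\ell\to\infty$,
$$K_j=R^{u_j/2+o(1)},\qquad p_{j+1}=R^{1+u_j+o(1)},\qquad q_{j+1}=R^{1+u_j/2+o(1)}. \tag{3.4}$$
If $\sigma=0$, the same formulas hold with $w_j$ in place of $u_j$.

Call $\theta$ *$\ell$-central* if, for every $j<r$, both $Q_j\cap\{M<M(\theta)\}$ and $Q_j\cap\{M>M(\theta)\}$ have measure at least $2g_j$. Since $M$ has no atoms, the points of one box that fail this condition have measure at most $4g_j$. So the points that are not $\ell$-central have measure at most $4r/\ell^2$. By the Borel–Cantelli lemma, almost every $\theta$ is $\ell$-central for all large $\ell$.

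An interval of $M$-values of length $d_j$ has probability at most $g_j$, so central points satisfy (3.1). For such a point, Lemma 3.1 shows that $R_r(N,M(\theta))\le2^\ell$ implies $N\le3p_r$. The result follows from (3.4). □

**THEOREM 3.1.** *For every $k\ge1$, every $r\ge2$, every prior and almost every $\lambda\in\Lambda$,*
$$\liminf_{N\to\infty}\frac{\log R_r(N,\lambda)}{\log N}\ge\alpha.$$

PROOF. If the bound failed on a set $A$ of positive measure, we could choose a piece in $\{M\in A\}$. Every piece satisfies (3.3) with $\sigma=1$, so Lemma 3.2 gives a contradiction. □

The next theorem improves the exponent for infinitely many horizons. Its proof shows that if the regret is small at all horizons, the trailing arms nearly determine $M$. The factor $p^{1/2}$ then drops out of (3.3).

**THEOREM 3.2.** *If $k\ge4r-1$, then for every prior and almost every $\lambda\in\Lambda$,*
$$\limsup_{N\to\infty}\frac{\log R_r(N,\lambda)}{\log N}\ge\beta.$$

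PROOF. Comparing the sums in (1.2) term by term gives
$$\frac{w_{r-1}}{u_{r-1}}\ge\Big(\frac{k-1}{k+1}\Big)^{r-1}\ge1-\frac{2(r-1)}{k+1}\ge\frac12+\frac2{k+1}.$$
Also $2u_{r-1}/(k+1)\ge1+u_{r-2}$. Therefore
$$1/\beta\ge2+u_{r-1}/2+u_{r-2}. \tag{3.5}$$

Suppose the theorem fails. Then there are $\beta'\in(0,\beta)$, an integer $N_0$ and a piece $B$ such that $R_r(N,M(\theta))\le N^{\beta'}$ for all $\theta\in B$ and $N\ge N_0$. Use the notation of the proof of Lemma 3.2 with $\sigma=1$. Choose $\ell_0$ and a set $B'\subset B$ of positive probability whose points are $\ell$-central for all $\ell\ge\ell_0$.

For large $\ell$, put $N=\lfloor R^{1/\beta'}\rfloor$ and
$$d=\frac{4C_0R}{g_{r-1}N}=R^{1+u_{r-1}/2-1/\beta'+o(1)}.$$
By (3.5), $d\le1$ for large $\ell$. If $d_{r-1}$ is replaced by $d$ in (3.2), then $q_r\le p_r=N/4$, and the conclusion of Lemma 3.1 is false. Hence, for every $\theta\in B'$, condition (3.1) fails at $j=r-1$ with this value of $d$.

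It follows that no $(p_{r-1},q_{r-1})$-box contains three points of $B'$ whose $M$-values are mutually at least $d$ apart. Indeed, centrality of the outer two would give (3.1) for the middle one. So within each such box, the values of $M$ on $B'$ are covered by two intervals of length $2d$.

Given a large $q$, take the largest $\ell$ with $p_{r-1}\le q$. Then $q=R^{1+u_{r-2}+o(1)}$, and (3.5) gives $dq\to0$. A $(q,q)$-box meets at most $2^k$ of the $(p_{r-1},q_{r-1})$-boxes. Thus, for all large $q$, the values of $M$ on the part of $B'$ in any $(q,q)$-box are covered by $2^{k+1}$ intervals of length $\varepsilon/q$.

Now consider a cell of mesh $\varepsilon/\sqrt q$ in the trailing coordinates alone. Let $\nu(q)$ be the maximum, over such cells, of the number of intervals of length $\varepsilon/q$ needed to cover the values of $M$ on the part of $B'$ over the cell.

Each cell meets at most $2^k$ cells of mesh $\varepsilon/q^{1/4}$. So the part of $B'$ over it lies in at most $C\nu(\sqrt q)$ of the $(q,q)$-boxes. By the covering just obtained, $\nu(q)\le C\nu(\sqrt q)$ for large $q$. Since $\nu$ is bounded on bounded ranges, iteration gives $\nu(q)\le C(\log2q)^C$.

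For $p\le q^2$, the mesh $\varepsilon/\sqrt p$ is at least $\varepsilon/q$. The piece $B'$ therefore satisfies (3.3) with $\sigma=0$. Lemma 3.2 gives a point $\theta\in B'$ with $R_r(N,M(\theta))\ge N^{\beta-o(1)}$, a contradiction. □

**THEOREM 3.3.** *Let $f$ be a bounded density. The following bounds hold uniformly for $\lambda\in[a,1)$.*

*(i) For $k\ge2$, there is an extension of $f$ with $R_r(N,\lambda)\le N^{\beta+o(1)}$ for each $r\ge2$.*

*(ii) For $k\ge2$, there is an extension of $f$ with $R_2(N,\lambda)\le N^{1/(k+1)+o(1)}$ along a sequence of horizons tending to infinity.*

*(iii) For $k=1$ and prior density $f$, we have $R_r(N,\lambda)\le N^{1/r+o(1)}$.*

PROOF. Let $\theta_1=X$ have density $f$, and put $m=k-1$. In (i) and (ii), let $\theta_{l+1}=a\,y^{(l)}(X)$ for $1\le l\le m$, with $y=(y^{(1)},\dots,y^{(m)})$ defined below.

(i) Put $c_j=2^{-j-1}(1+1/j)$ and $y^{(l)}(x)=\sum_{j\ge1}c_jx_{m(j-1)+l}$. Suppose the digits of $x$ and $x'$ first differ in the $j$th group of $m$. Then $|x-x'|\le2^{-m(j-1)}$, while
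$$\|y(x)-y(x')\|\ge c_j-\sum_{i>j}c_i\ge\frac{2^{-j-1}}{j(j+1)}.$$
By (2.3), the nearest-point estimate from $n\le N$ responses per arm therefore estimates $X$ within $n^{-m/2}N^{o(1)}$, except with probability $1/N$.

Put $R=N^\beta$. In stage $j<r$, take $n_j=\lceil R^{w_j/m}\rceil$ responses per unknown arm, which gives accuracy $\delta_j=R^{-w_j/2+o(1)}$. Stop sampling if the estimate is more than $\delta_j$ from $\lambda$, or if $j=r-1$. Then assign all remaining patients to arm 1 or arm 0, as the estimate indicates.

Failures of the accuracy bounds contribute at most $r$ to the regret, and the first stage contributes $O(R)$. In the absence of failures, sampling continues after stage $j$ only if $|X-\lambda|\le2\delta_j$. So sampling stage $j+1$ contributes at most $Cn_{j+1}\delta_j=R^{1+o(1)}$. A wrong final choice contributes at most $CN\delta_{r-1}^2=R^{1+o(1)}$.

(ii) Put $t_0=0$, and for $j\ge1$ put $t_j=(j+1)!$ and $z_j=t_j-t_{j-1}-1$. Let $y^{(l)}$ have digit zero in each place $t_j$. In the $z_j$ places between $t_{j-1}$ and $t_j$, let it copy the digits $x_i$ with
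$$t_j+(l-1)z_j\le i<t_j+lz_j.$$
If $|x-x'|$ and $\|y(x)-y(x')\|$ are both below $2^{-t_j}$, then (A), followed by (B) with $p=t_j-1$, gives
$$|x-x'|\le2^{1-t_j-mz_j}=2^{-(k-o(1))t_j}.$$
Take $N=4^{(k+1)t_j}$ and $n=t_j^24^{t_j}$. By (2.3), the nearest-point estimate has this accuracy except with probability $o(1/N)$. Hence
$$R_2\le kn+CN4^{-(k-o(1))t_j}+1=N^{1/(k+1)+o(1)}.$$

(iii) Use the geometric grid of Perchet et al. (2016). That is, run the design of (i) with sample means, $n_j=\lceil N^{j/r}\rceil$ and $\delta_j=(\log N/n_j)^{1/2}$. In the absence of failures, a patient in stage $j+1$ has positive regret only if $|X-\lambda|\le2\delta_j$, and that regret is at most $2\delta_j$. So the stage contributes at most $Cn_{j+1}\delta_j^2=O(N^{1/r}\log N)$. □

**COROLLARY 3.1.** *We have $\kappa(1,r)=1/r$, $\kappa(k,2)=1/k$ for $k\ge2$, and $\kappa(k,r)=\beta$ for $k\ge4r-1$. The exponent in Theorem 3.1 is best possible when $k=1$ or $r=2$.*

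PROOF. Combine Theorems 2.1 and 3.1–3.3. Note that $\alpha=1/r$ when $k=1$, while $\alpha=1/(k+1)$ and $\beta=1/k$ when $r=2$. □

By Theorem 3.3(ii), the upper limits in Theorem 2.1 cannot be replaced by lower limits.

## 4. TWO ARMS UNKNOWN, THREE OR MORE STAGES

With two stages, a second unknown arm cannot lower the exponent at all large horizons. We now show that it can with three or more. Let $X$ have bounded density $f$ and binary digits $X_i$, and put
$$\theta_1=X,\qquad\theta_2=a\sum_{i\ge1}X_{8i}4^{-i}. \tag{4.1}$$
Call $X_8,X_{16},\dots$ the *marked* digits. They can rule out that $X$ is extremely close to $\lambda$. Large samples can then be reserved for the rare cases in which this is not ruled out.

If the marked digits of two numbers differ at some place up to $d$, the corresponding values of $\theta_2$ differ by at least $(2a/3)2^{-d/4}$. By Hoeffding's inequality, $C2^{d/2}\log N$ responses on arm 2 identify the marked digits through place $d$, except with probability $1/N$.

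Let $h$ be the supremum of the integers $d\ge0$ such that $X$ has the same marked digits through place $d$ as some $x'\in[0,1)$ with $|x'-\lambda|\le2^{-d}$. If $d$ has this property, so does every smaller integer. Hence $\min(h,d)$ is a function of the marked digits through place $d$.

**LEMMA 4.1.** *Let $d\ge s\ge0$ be integers. If $|X-\lambda|\le2^{-s}$, then $h\ge s$. Moreover,*
$$P(|X-\lambda|\le2^{-s},\ h\ge d)\le C2^{-s-(d-s)/8}.$$

PROOF. For the first assertion, take $x'=X$. On the event in the second, the first $s$ digits of $X$ form one of at most three fixed strings, and so do its marked digits through place $d$. There are at least $(d-s)/8-1$ marked places in $(s,d]$. The event thus corresponds to a set of Lebesgue measure at most $18\cdot2^{-s-(d-s)/8}$. □

For an integer $b\ge1$, define $s_0=d_0=0$ and
$$s_{j+1}=s_j+b+\Big\lfloor\frac{(d_j-s_j)^+}{16}\Big\rfloor,\qquad d_{j+1}=\min(h,\ 2s_j+4b). \tag{4.2}$$
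For $r\ge3$, put
$$A_r=\max\Big\{r-1+\frac1{16},\ \Big(\frac{33}{32}\Big)^{\lfloor(r-3)/2\rfloor}\Big\},\qquad\gamma_r=\frac1{1+A_r}.$$
Then $\gamma_r<1/r$, and $\gamma_r$ decreases exponentially in $r$.

**LEMMA 4.2.** *If $h\ge s_{r-1}$, then $s_{r-1}\ge A_rb-1$.*

PROOF. Write $H=s_{r-1}$. We have $s_1=b$ and $h\ge H\ge2b$, so $d_1\ge2b$. Hence $H\ge(r-1)b+\lfloor b/16\rfloor$, which gives the first term in $A_r$.

Since $d_j\le2s_j+4b$, we have
$$s_{j+1}\le\tfrac{17}{16}s_j+\tfrac54b. \tag{4.3}$$
Thus $2s_j+4b\ge\frac32s_{j+1}$, and so $d_{j+1}\ge\min(H,\frac32s_{j+1})$. It follows that
$$s_{j+1}-s_j\ge\tfrac1{16}\min(H-s_j,\ s_j/2),\qquad1\le j<r-1.$$

Let $q=\lfloor(r-3)/2\rfloor$. If $s_{q+1}\le2H/3$, the minimum equals $s_j/2$ for $j\le q$, and so $H\ge s_{q+1}\ge(33/32)^qb$. Otherwise the minimum equals $H-s_j$ for $j\ge q+1$. Since $2q+1<r-1$, we then have
$$b\le H-s_{2q+1}\le(15/16)^qH.$$
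In both cases $H\ge(33/32)^qb$. □

**THEOREM 4.1.** *Under the prior (4.1), for each $r\ge3$,*
$$R_r(N,\lambda)\le CN^{\gamma_r}(\log N)^3\quad\text{for all }N\ge2\text{ and all }\lambda\in[a,1).$$

PROOF. Put $b=\lceil\gamma_r\log_4N\rceil$. At the start of stage $j+1\le r-1$, compute $s_{j+1}$ from (4.2). In that stage:

- take $\lceil C4^{s_{j+1}}\log N\rceil$ responses on arm 1, to estimate $X$ within $2^{-s_{j+1}-1}$;
- take $\lceil C2^{s_j+2b}\log N\rceil$ responses on arm 2, to identify $d_{j+1}$.

Call the trial *undecided* after this stage if the estimate is within $2^{-s_{j+1}-1}$ of $\lambda$. As soon as it is decided, or after stage $r-1$, assign all remaining patients to arm 1 or arm 0 as the estimate indicates. Stop whenever the $N$ patients are exhausted, which can only reduce the regret.

For a suitable $C$, each estimate fails with conditional probability at most $1/N$. Failures therefore contribute at most $2r$ to the regret, and we restrict attention to the event that there are none.

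Sampling in stage $j+1$ with $(s_j,d_j)=(s,d)$ requires $|X-\lambda|\le2^{-s}$ and $h\ge d$. Also $d\ge s$, by Lemma 4.1 and (4.3). A patient on arm 1 then has regret at most $2^{-s}$. By Lemma 4.1, the expected regret of the stage on this event is at most
$$C2^{-s-(d-s)/8}\Big[2^{-s}4^{s+b+(d-s)/16}+2^{s+2b}\Big]\log N\le C4^b\log N.$$
By (4.2) and (4.3), there are $O(b^2)$ possible pairs $(s,d)$. So the sampling stages contribute at most $C4^b(\log N)^3$.

The final choice can be wrong only if the trial is undecided after stage $r-1$. In that case $|X-\lambda|\le2^{-s_{r-1}}$, so $h\ge s_{r-1}$. Lemma 4.2 then gives $|X-\lambda|\le2^{1-A_rb}$. The final stage thus contributes at most $CN4^{-A_rb}\le CN^{\gamma_r}$. □

**COROLLARY 4.1.** *The equality $\kappa(k,r)=1/r$ holds if $k=1$ or $k=r=2$. In every other case $\kappa(k,r)<1/r$, and there is a prior with $\theta_1$ uniform for which every optimal first stage has length $O(N^{1/r-c})$, for every $\lambda\in(a,1)$. For fixed $k\ge2$, the quantity $\log(1/\kappa(k,r))$ lies between two positive multiples of $r$ as $r\to\infty$.*

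PROOF. The cases $k=1$ and $r=2$ follow from Corollary 3.1 and Theorem 3.3(i). For $k\ge2$ and $r\ge3$, use (4.1) with $\theta_i=\theta_2$ for $i\ge3$. Theorems 3.1 and 4.1 give $\alpha\le\kappa\le\gamma_r$. The statement about the first stage follows from (1.1). □

Table 4.1 collects the exponents. Those in the last column are the best that can be reached along a sequence of horizons, on a subset of $\Lambda$ of positive measure.

**Table 4.1**

| Unknown arms | Stages | All large horizons, $\kappa(k,r)$ | Selected horizons |
|---|---|---|---|
| $k=1$ | $r\ge2$ | $1/r$ | $1/r$ |
| $k=2$ | $r=2$ | $1/2$, with exact order $(N/\log N)^{1/2}$ | $1/3$ |
| $k\ge3$ | $r=2$ | $1/k$ | $1/(k+1)$ |
| $k\ge4r-1$ | $r\ge3$ | $\beta$ | between $\alpha$ and $\beta$ |
| $2\le k<4r-1$ | $r\ge3$ | between $\alpha$ and $\min(\beta,\gamma_r)$ | the same bounds |

## 5. DISCUSSION

The square-root law of CSB is more robust than its hypotheses suggest. With at most two unknown arms and a typical standard $\lambda\in\Lambda$, no prior lowers the two-stage regret exponent at all large horizons. A second unknown arm can save a factor of order $(\log N)^{1/2}$, and no more. This robustness ends when a third unknown arm or a third stage is added to that setting.

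Our examples place fine digits of one success probability in the leading digits of another. They mark the limits of what prior dependence can achieve and are not proposed as descriptions of clinical opinion. They show that the conjectured order $N^{1/r}$ requires a condition on the joint prior, even when the only arm that can beat the standard has a uniform prior. They do not contradict the conjecture for smooth positive joint densities, which we have not addressed. For $r\ge3$, our lower bounds concern the regret and not the length of the first stage.

We have not found the best constant in Theorem 2.1 for $k=2$. The exact value of $\kappa(k,r)$ for $r\ge3$ and $2\le k<4r-1$ also remains open. In the first such case our bounds give $1/6\le\kappa(2,3)\le16/49$.
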